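# Bounded difference inequalities and hidden memory in McKean models of gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the McKean model of gases studied by Del Moral and Rio, each particle collides with a random partner, which it observes through a kernel $A$. We ask for which kernels the stability of the limiting flow forces the particles to concentrate, uniformly in time. For empirical averages, every kernel works. For general functions with bounded differences, the kernels that work are exactly the uniformly integrable ones. Every other kernel carries a stable gas in which such a function has variance of order $N^2$ and recalls an event $e^N$ steps in the past.

We also construct a time homogeneous gas whose two-step map is an arbitrarily strong contraction in total variation, and whose $N$-particle chain has a continuum of invariant measures for every $N$.

## 1. Introduction

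### 1.1. McKean models of gases

Let $E$ and $S$ be standard Borel spaces. Let $A$ be a Markov kernel from $E$ to $S$, and let $(M_n)_{n\ge1}$ be Markov kernels from $S\times E$ to $E$. Starting from a probability measure $\eta_0$ on $E$, set
$$K_{n,\eta}(x,dy)=\int(\eta A)(ds)\,M_n((s,x),dy),\qquad \Phi_n(\eta)=\eta K_{n,\eta},\qquad \eta_n=\Phi_n(\eta_{n-1}).$$
We call this a *gas with signal kernel* $A$. It is *homogeneous* if $M_n$ does not depend on $n$.

The particle model $\xi_n=(\xi_n^i)_{i\le N}$ starts from $\eta_0^{\otimes N}$. At each step, independently of the others, a particle at $x$ picks a uniform partner among the $N$ particles. If the partner is at $u$, the particle receives a signal $s\sim A(u,\cdot)$ and jumps according to $M_n((s,x),\cdot)$. We write $\eta_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$.

This is the model of Del Moral and Rio [3, Section 2.3], who take $A(u,ds)=a(s,u)\nu_0(ds)$. They extend the inequalities of Hoeffding, Bennett and Bernstein to the averages $\eta_n^N(f)$. Their bounds are uniform in time when a first-order parameter $\beta_n$ and a second-order parameter $r_n$ stay bounded. For gases, their second-order estimate [3, Appendix A.4] is proportional to
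$$\omega=\int\operatorname{osc}(a(s,\cdot))\,\nu_0(ds).$$
This number measures how much a particle can learn about its partner. Is its presence an artifact of the proof? Or must the information exchanged in a collision really be limited if a stable gas is to behave like an independent sample?

We use the following notation. For a signed measure of mass zero, $\|\sigma\|=\sup_U|\sigma(U)|$. The Dobrushin coefficient of a kernel is $\beta(K)=\sup_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|$. Let $\Phi_{p,n}=\Phi_n\circ\cdots\circ\Phi_{p+1}$, and let $\beta_{p,n}$ be its Lipschitz constant for $\|\cdot\|$. The first-order parameter of [3] is given by $\beta_n^2=\sum_{p\le n}\beta_{p,n}^2$. We call the gas *stable* if
$$\beta_\star:=\sup_n\beta_n<\infty .$$

Let $d_H$ be the Hamming distance on $E^N$, and $\mathrm{Lip}_1$ the set of measurable functions that are 1-Lipschitz for $d_H$. For two laws on $E^N$, $W_q$ is the infimum over couplings of the $L^q$-norm $\|d_H\|_q$.

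We use two results from [9]. If the increments of a martingale started at $0$ lie, given the past, in intervals of deterministic lengths $c_j$, then its final value exceeds $t>0$ with probability at most $\exp(-2t^2/\sum c_j^2)$. If $X$ has independent coordinates and $F\in\mathrm{Lip}_1$, then $\mathbb P(|F(X)-\mathbb EF(X)|\ge t)\le2e^{-2t^2/N}$. This is McDiarmid's inequality, and it gives
$$\|F(X)-\mathbb EF(X)\|_q\le\sqrt{qN},\qquad q\ge1.\tag{1.1}$$

### 1.2. Statement of the main results

For averages, the signal kernel plays no role.

**Theorem 1.1.** *For a stable gas there is a constant $\rho$, depending only on $\beta_\star$, with the following property. For all $N\geq1$, $n\geq0$, $x\ge0$ and $\operatorname{osc}(f)\le1$, with probability at least $1-e^{-x}$,*
$$[\eta_n^N-\eta_n](f)\le\frac{\rho}{N}+\beta_n\sqrt{\frac{x}{2N}}.$$

For other functions of the particles, the kernel is decisive. Given a finite measure $\nu$ on $S$, put
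$$\Delta(\nu)=\sup_{u\in E}\,(A(u,\cdot)-\nu)^+(S),$$
and consider the condition
$$\inf_\nu\Delta(\nu)=0.\tag{U}$$
It says that the measures $A(u,\cdot)$ have uniformly integrable densities with respect to some probability measure.

**Theorem 1.2.** *For a stable gas there is a constant $C$, depending only on $\beta_\star$, such that for every finite measure $\nu$, all $N$ and $n$, and all $q\ge1$,*
$$W_q\big(\operatorname{Law}(\xi_n),\eta_n^{\otimes N}\big)\le C\Big(\Delta(\nu)N+(1+\nu(S))\sqrt{qN}\Big).$$
*For $F\in\mathrm{Lip}_1$, the right side also bounds $|F(\xi_n)-\mathbb EF(\xi_n)|$ with probability at least $1-e^{-q}$.*

If $\omega<\infty$, some $\nu$ has $\Delta(\nu)=0$ and $\nu(S)=1+\omega$. McDiarmid's inequality then holds up to constants, uniformly in time. Our main result is that nothing of this kind survives without (U).

**Theorem 1.3.** *Suppose that (U) fails, and let $0<\varepsilon\le1/2$. There are a stable gas with signal kernel $A$ and a constant $C$ with the following property. Let $N\ge C$, and let*
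$$p\ge C\log N,\qquad C\log N\le n-p\le e^N .$$
*Then there are an event $\Lambda$ determined by $\xi_p$, and a finite family $\mathcal C$ of sets $U\subset E$ with $\eta_n(U)\le N^{-2}$, such that*
$$\big|\mathbb P(\Lambda)-\tfrac12\big|\le\varepsilon\qquad\text{and}\qquad \mathbb P\Big(\big|\max_{U\in\mathcal C}\eta_n^N(U)-1_\Lambda\big|>\varepsilon\Big)\le\varepsilon .$$

The function $N\max_{U\in\mathcal C}\eta_n^N(U)$ belongs to $\mathrm{Lip}_1$. For small $\varepsilon$ its variance is close to $N^2/4$, the largest possible value in that class. For independent particles it would be at most $N/4$.

**Corollary 1.4.** *For a signal kernel $A$, the following are equivalent.*

1. *Condition (U) holds.*
2. *For every stable gas and every $t>0$, there is $c>0$ such that $\mathbb P(|F(\xi_n)-\mathbb EF(\xi_n)|>tN)\le e^{-cN}$ for all large $N$, all $n$ and all $F\in\mathrm{Lip}_1$.*
3. *For every stable gas, $\sup_n\sup_{F\in\mathrm{Lip}_1}\operatorname{Var}F(\xi_n)=o(N^2)$.*

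Indeed, Theorem 1.2 with $q=cN$ shows that 1 implies 2. The bound $|F-\mathbb EF|\le N$ shows that 2 implies 3. Theorem 1.3 with $\varepsilon=1/8$ shows that 3 implies 1.

The rules in Theorem 1.3 depend on time, as [3] allows. When the partner is observed exactly, they can be made homogeneous, and the memory can be made permanent.

**Theorem 1.5.** *Let $S=E$, $A(u,\cdot)=\delta_u$ and $0<\varepsilon\le1/2$.*

1. *There is a homogeneous gas on the Cantor set such that some iterate of $\Phi$ is a constant map, and the conclusion of Theorem 1.3 holds for every $\eta_0$.*
2. *There is a homogeneous gas on $(\mathbb R/\mathbb Z)^3$ with $\|\Phi^2(\mu)-\Phi^2(\eta)\|\le\varepsilon\|\mu-\eta\|$ for all $\mu,\eta$, whose $N$-particle chain has a continuum of mutually singular invariant probability measures for every $N\ge1$.*

Earlier results on stable models go in the positive direction. Del Moral, Hu and Wu [2] extend [3] to suprema over classes that satisfy an entropy condition. Karjalainen, Lee, Singh and Vihola [6] show that strongly mixing particle filters forget their configuration in $O(\log N)$ steps. Time-uniform estimates are derived from a contraction of the particle dynamics in [7] for diffusions and in [14] for noisy coupled maps. Long memory is familiar when the limiting recursion has several fixed points, as in the random networks of Makur, Mossel and Polyanskiy [8]. We know of no earlier example of either phenomenon in Theorem 1.5, nor of a characterization like Corollary 1.4.

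The closest precedent for our constructions is due to Mossel and Peres [10]. They use secret sharing [12] to build a Markov chain that forgets in finitely many steps, but whose starting point can be recovered when the chain is run on a tree of large degree. We take from them the idea of sharing each share again. Their population grows exponentially. Ours is fixed, and the stored bit must withstand changes to almost all the particles. For this we use an expansion argument of the kind used for expander codes [13]. Our examples are designed for the purpose, and we make no claim about physical collision kernels.

Section 2 illustrates (U), and Section 3 collects consequences of stability. Theorems 1.1 and 1.2 are proved in Section 4, and Theorems 1.3 and 1.5 in Section 5. Two technical lemmas are placed in the Appendix.

## 2. Some examples of signal kernels

### 2.1. Partitions

In the illustration given in [3], the signal is the cell of a countable partition that contains the partner. Condition (U) holds exactly when finitely many cells are nonempty. Thus finite partitions give McDiarmid's inequality for every stable gas, while infinite partitions give Hoeffding's inequality but not McDiarmid's.

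### 2.2. Additive noise

Let $A(u,ds)=\varphi(s-u)\,ds$. On a torus, $\Delta(j\,ds)=\int(\varphi-j)^+\to0$ as $j\to\infty$. So (U) holds for every density $\varphi$, although $\omega=\infty$ when $\varphi$ is unbounded. On $\mathbb R^d$, letting $u\to\infty$ gives $\Delta(\nu)=1$ for every finite $\nu$. There (U) fails even for Gaussian noise.

### 2.3. Exact collisions

With $A(u,\cdot)=\delta_u$ we obtain every quadratic map $\eta\mapsto\eta^{\otimes2}T$, where $T$ is a Markov kernel from $E^2$ to $E$. Theorem 1.1 covers all stable maps of this form. Condition (U) holds only when $E$ is finite.

## 3. Some stability properties

### 3.1. Collision trees

Put $T_n((x,u),\cdot)=\int A(u,ds)M_n((s,x),\cdot)$, so that $\Phi_n(\eta)=\eta^{\otimes2}T_n$. We use the standard tree representation of such maps (see [1]). Take a binary tree of depth $n-p$ whose $L=2^{n-p}$ leaves sit at time $p$ and carry states $z\in E^L$. Each other vertex draws its state by a collision, its left child being the particle and its right child the partner. Let $T_{p,n}(z,\cdot)$ be the law of the root. Then
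$$\Phi_{p,n}(\mu)=\mu^{\otimes L}T_{p,n},\qquad\text{and hence}\qquad\beta_{p,n}\le2^{n-p}\beta(T_{p,n}).\tag{3.1}$$
The transitions $\overline K_{p,n}=K_{p+1,\eta_p}\cdots K_{n,\eta_{n-1}}$ of the McKean chain satisfy
$$\overline K_{p,n}(x,\cdot)=\big(\delta_x\otimes\eta_p^{\otimes(L-1)}\big)T_{p,n}.\tag{3.2}$$

For a stable gas, $\beta_{p,n}\le\beta_\star\beta_{l,n}$ whenever $p\le l\le n$. Squaring and summing over $l$ gives $(n-p+1)\beta_{p,n}^2\le\beta_\star^4$. With $m=\lceil4\beta_\star^4\rceil$, submultiplicativity then yields
$$\beta_{p,p+m}\le\tfrac12,\qquad\sum_{p\le n}\beta_{p,n}\le2m\beta_\star.\tag{3.3}$$
Conversely, since $\beta_{p,p+1}\le2$, a gas is stable as soon as $\sup_p\beta_{p,p+j}<1$ for some $j$.

In the rest of this section and in Section 4, the gas is stable and $C$ depends only on $\beta_\star$.

### 3.2. Second-order terms

The polynomial map (3.1) has a derivative $D_\eta\Phi_{p,n}$, which is a bounded integral operator. Comparing the images of $(1-t)\eta+t\delta_x$ and $(1-t)\eta+t\delta_{x'}$ as $t\to0$ gives $\beta(D_\eta\Phi_{p,n})\le\beta_{p,n}$. Let $\gamma_{p,n}$ be the least constant such that, for all $\mu$ and $\eta$,
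$$\|\Phi_{p,n}(\mu)-\Phi_{p,n}(\eta)-(\mu-\eta)D_\eta\Phi_{p,n}\|\le\gamma_{p,n}\|\mu-\eta\|^2 .$$

**Lemma 3.1.** *We have $\sum_{p\le n}\gamma_{p,n}\le\rho:=4m\beta_\star^3$.*

*Proof.* Let $\sigma_l=\Phi_{p,l}(\mu)-\Phi_{p,l}(\eta)$, and let $D_l$ be the derivative of $\Phi_l$ at $\Phi_{p,l-1}(\eta)$. Then
$$\sigma_l=\sigma_{l-1}D_l+\sigma_{l-1}^{\otimes2}T_l,\qquad\|\sigma_{l-1}^{\otimes2}T_l\|\le2\|\sigma_{l-1}\|^2.$$
Iterating and using the chain rule gives $\gamma_{p,n}\le2\sum_{l=p+1}^n\beta_{p,l-1}^2\beta_{l,n}$. Now sum over $p$ and apply (3.3). ∎

### 3.3. Mixing of the McKean chain

Stability concerns the nonlinear flow, but it also forces a tagged particle to forget its starting point.

**Lemma 3.2.** *Let $L=2^m$ and $\chi=\frac12(16L)^{-L}$. Then $\beta(\overline K_{p,p+2m})\le1-\chi$ for all $p$.*

*Proof.* Put $t=1/(4L)$ and $Q=\overline K_{p,p+m}$. By (3.1) and (3.2),
$$\Phi_{p,p+m}\big((1-t)\eta_p+t\delta_x\big)\ge t(1-t)^{L-1}Q(x,\cdot)\ge\tfrac{3t}4Q(x,\cdot).$$
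By (3.3), the left side is within $t/2$ of $\eta_{p+m}$. Hence $\frac{3t}4Q(x,\cdot)\wedge\eta_{p+m}$ has mass at least $c:=t/4$. So there is a probability measure $\pi_x$ with $c\pi_x\le Q(x,\cdot)$ and $c\pi_x\le\eta_{p+m}$. Using (3.2) again,
$$\overline K_{p,p+2m}(x,\cdot)=\big(Q(x,\cdot)\otimes\eta_{p+m}^{\otimes(L-1)}\big)T_{p+m,p+2m}\ge c^L\,\Phi_{p+m,p+2m}(\pi_x).$$
By (3.3), the measures $\Phi_{p+m,p+2m}(\pi_x)$ and $\Phi_{p+m,p+2m}(\pi_{x'})$ have a common part of mass at least $1/2$. ∎

## 4. A concentration analysis

### 4.1. Proof of the Hoeffding inequality

We reveal the particles one at a time, using the interpolation that Jourdain and Tse [5] use for central limit theorems. Let $\pi_p^i$ be the law of $\xi_p^i$ given the earlier generations, and set
$$\mu_p^i=\frac1N\Big(\sum_{j\le i}\delta_{\xi_p^j}+\sum_{j>i}\pi_p^j\Big).$$
Then $\mu_0^0=\eta_0$, $\mu_p^N=\eta_p^N$ and $\mu_{p+1}^0=\Phi_{p+1}(\eta_p^N)$. Therefore
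$$[\eta_n^N-\eta_n](f)=\sum_{p=0}^n\sum_{i=1}^N\big[\Phi_{p,n}(\mu_p^i)-\Phi_{p,n}(\mu_p^{i-1})\big](f).$$
Since $\|\mu_p^i-\mu_p^{i-1}\|\le1/N$, the term $(p,i)$ differs by at most $\gamma_{p,n}/N^2$ from
$$N^{-1}\big(g(\xi_p^i)-\pi_p^i(g)\big),\qquad g=D_{\mu_p^{i-1}}\Phi_{p,n}(f).$$
In lexicographic order, these are martingale increments lying in intervals of length $\beta_{p,n}/N$. The squared lengths add up to $\beta_n^2/N$. By Lemma 3.1, the errors add up to at most $\rho/N$. This proves Theorem 1.1. ∎

Applying the theorem to $\pm f$ and integrating gives
$$\big\|[\eta_n^N-\eta_n](f)\big\|_q\le C\operatorname{osc}(f)\sqrt{q/N}.\tag{4.1}$$

**Remark 4.1.** The same proof applies to all the models of [3], for which $\sum_p\gamma_{p,n}\le r_n$. It removes the term $r_n\varepsilon_0^{-1}(x)$ from the Hoeffding bound of [3, Theorem 1.2] and halves the leading term.

### 4.2. Coupling with an independent sample

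We now prove Theorem 1.2. Write $A(u,\cdot)\wedge\nu=a(\cdot,u)\nu$, with $a$ jointly measurable and $0\le a\le1$. The remaining mass $h_\nu(u)=(A(u,\cdot)-\nu)^+(S)$ is at most $\Delta(\nu)$. We have
$$e_n:=\|\eta_n^NA-\eta_nA\|\le\eta_n(h_\nu)+\big|[\eta_n^N-\eta_n](h_\nu)\big|+\int\big|[\eta_n^N-\eta_n](a(s,\cdot))\big|\,\nu(ds).$$
By (4.1) and Minkowski's inequality,
$$\Theta:=N\sup_n\|e_n\|_q+\sqrt{qN}\le\Delta(\nu)N+C(1+\nu(S))\sqrt{qN}.$$

Next, let $\pi_i$ and $\pi_i'$ be random probability measures on $E$. Given these measures, couple each pair maximally and independently, and apply (1.1) to the number of mismatches. This gives
$$W_q\Big(\mathbb E\bigotimes_i\pi_i,\ \mathbb E\bigotimes_i\pi_i'\Big)\le\Big\|\sum_i\|\pi_i-\pi_i'\|\Big\|_q+\sqrt{qN}.\tag{4.2}$$

Let $P_n=\operatorname{Law}(\xi_n)$, $R_{p,n}=\overline K_{p,n}^{\otimes N}$ and $w_n=W_q(P_n,\eta_n^{\otimes N})$. Apply (4.2) to
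$$\pi_i=K_{l,\eta_{l-1}^N}\overline K_{l,n}(\xi_{l-1}^i,\cdot),\qquad\pi_i'=K_{l,\eta_{l-1}}\overline K_{l,n}(\xi_{l-1}^i,\cdot),$$
which are within $e_{l-1}$ of each other. We obtain $W_q(P_lR_{l,n},P_{l-1}R_{l-1,n})\le\Theta$. The triangle inequality then gives
$$W_q(P_n,P_pR_{p,n})\le(n-p)\Theta .$$
In particular, $w_n\le2m\Theta$ for $n\le2m$.

Starting from any coupling of $P_p$ and $\eta_p^{\otimes N}$, Lemma 3.2 and (4.2) give
$$W_q\big(P_pR_{p,p+2m},\eta_{p+2m}^{\otimes N}\big)\le(1-\chi)w_p+\sqrt{qN}.$$
Thus $w_{p+2m}\le(1-\chi)w_p+(2m+1)\Theta$, and so $\sup_nw_n\le(2m+1)\Theta/\chi$.

Finally, (1.1) gives $\|F(\xi_n)-\mathbb EF(\xi_n)\|_q\le2w_n+\sqrt{qN}$. Markov's inequality for the $q$th moment completes the proof. ∎

**Remark 4.2.** The proof allows $\Delta(\nu)$ to be replaced by $\sup_n\eta_n(h_\nu)$. For a homogeneous stable gas, $\eta_n$ converges in total variation. If every $A(u,\cdot)$ has a density with respect to one probability measure $\lambda$, it follows that $\sup_n\eta_n(h_{j\lambda})\to0$ as $j\to\infty$. For such kernels, the time dependence in Theorem 1.3 is therefore unavoidable.

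## 5. Gases with a hidden memory

### 5.1. A secret sharing gas

Fix $\alpha\in(0,1]$ and an integer $k\geq1$. We first define an *ideal gas* on finite sets $E_n$, in which a particle sees the state of its partner with probability $\alpha$, and otherwise sees a blank $*$. *Round* $r$ consists of the times $rk,\dots,rk+k-1$. Define
$$\mathcal N_r=\{1,\dots,2^r\},\qquad G_0=\{0\},\qquad H_r=\{0,1\}\times\mathcal N_r\times G_r,\qquad G_{r+1}=(H_r\cup\{*\})^k,$$
and give each finite set $G_r$ the structure of a cyclic group.

A *card* of round $r$ is a triple $(a,y_0,y_1)\in\mathcal N_r\times G_r^2$. Its *name* is $a$, its *content* is $y_0+y_1$, and its *halves* are $(0,a,y_0)$ and $(1,a,y_1)$, both in $H_r$. For $0\le j<k$, a state in $E_{rk+j}$ consists of a card of round $r$ and a list of $j$ elements of $H_r\cup\{*\}$. The set $E_0$ is a single point.

A collision has two stages.

- If the particle sees its partner, it appends to its list one half of the partner's card, chosen by a fair coin. Otherwise it appends $*$.
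- If the list now has length $k$, it is an element $g\in G_{r+1}$. The particle then replaces its state by the card $(a,y,g-y)$ and an empty list, with $a\in\mathcal N_{r+1}$ and $y\in G_{r+1}$ independent and uniform.

One half of a card says nothing about its content, while the two halves determine it. In the collision tree, the entries of a list come from different cards. In the particle system, both halves of most cards are recorded somewhere.

**Lemma 5.1.** *For the ideal gas, $T_{p,p+2k}(z,\cdot)$ does not depend on $z$.*

*Proof.* Choose $r$ with $p<rk\le p+k$, and consider a vertex of the tree at time $(r+1)k\le p+2k$. Its content was collected from $k$ partners. These are the roots of disjoint subtrees, so they are independent. Each holds a card drawn at time $rk>p$, and a random half of a newly drawn card is uniform on $H_r$, whatever the content.

The $k$ entries are therefore independent, each uniform on $H_r$ with probability $\alpha$ and blank otherwise. So the law at this vertex does not depend on $z$. The vertices at time $(r+1)k$ are independent, and the claim follows. ∎

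### 5.2. Memory of the particle system

Let $0<\varepsilon\le1/2$, and choose $k$ by Lemma A.1 with $\zeta=\varepsilon e^{-4}/8$. Put $r_0=\lfloor p/k\rfloor$ and $r_1=\lfloor n/k\rfloor$. For $C$ large, the hypotheses of Theorem 1.3 give
$$2^{r_0}\ge N^3,\qquad\log_2N\le r_1-r_0\le e^N.$$
We run the ideal particle system from time $r_0k$. About its state at that time, we assume only that the names are independent and uniform.

Call a card of round $r_0$ *marked* if its name is at most $2^{r_0}(\log2)/N$. Let $\Lambda$ be the event that no particle holds a marked card. It is determined by $\xi_p$, and
$$\mathbb P(\Lambda)=\big(1-(\log2)/N+O(N^{-3})\big)^N\longrightarrow\tfrac12 .$$

A *clean history* is a sequence $(\mathcal Z_r)_{r_0\le r\le r_1}$ such that:

- $\mathcal Z_r$ is a set of at most $N$ cards of round $r$ with distinct names;
- every nonblank entry in the content of a card of $\mathcal Z_{r+1}$ is a half of a card of $\mathcal Z_r$;
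- $\mathcal Z_{r_0}$ contains no marked card.

To each clean history, associate the set $U$ of states in $E_n$ whose card lies in $\mathcal Z_{r_1}$. Let $\mathcal C$ be the family of these sets. It is finite and deterministic. Put $Z=\max_{U\in\mathcal C}\eta_n^N(U)$.

**Lemma 5.2.** *We have $\mathbb P(|Z-1_\Lambda|>\varepsilon)\le\varepsilon/2+2/N$.*

*Proof.* The probability that two particles share a name in some round $r\ge r_0$ is at most $N^22^{-r_0}\le1/N$. If this does not happen and $\Lambda$ occurs, the actual cards form a clean history, so $Z=1$.

On $\Lambda^c$, let $i_0$ be the first particle with a marked card. We show that the actual cards move away from all clean histories at once.

For $I\subset\{1,\dots,N\}$ and $b\in\{0,1\}^I$, let $\Gamma_r(I,b)$ be the set of particles that record, during round $r$, half $b_i$ from some partner $i\in I$. This set depends only on the partners, blanks and coins of that round. Each particle belongs to it independently, with probability $1-(1-\alpha|I|/(2N))^k$.

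Fix a clean history, and let $J_r$ be the set of particles whose card of round $r$ is not in $\mathcal Z_r$. Then $i_0\in J_{r_0}$. If $i\in J_r$, at least one half of its card is not a half of any card of $\mathcal Z_r$. Otherwise its two halves would come from cards of $\mathcal Z_r$ with the same name, hence from a single card, which would be the card of $i$. Every particle that records this half belongs to $J_{r+1}$. Consequently,
$$I\subset J_r\quad\Longrightarrow\quad\Gamma_r(I,b)\subset J_{r+1}\ \text{ for some }b\in\{0,1\}^I.\tag{5.1}$$

Let $d_t=\min(2^t,\lceil(1-\varepsilon)N\rceil)$. We define random families $\mathcal I_t$ of sets of size $d_t$, without reference to any history. Start from $\mathcal I_0=\{\{i_0\}\}$. For each $I\in\mathcal I_t$ and $b\in\{0,1\}^I$, put into $\mathcal I_{t+1}$ the set of the $d_{t+1}$ smallest elements of $\Gamma_{r_0+t}(I,b)$. If some such $\Gamma_{r_0+t}(I,b)$ is too small, declare a failure and stop.

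We have $|\mathcal I_t|\le\min(2^{d_0+\dots+d_{t-1}},2^N)\le4^{d_t}$, because either $d_t=2^t$ or $d_t\ge N/2$. So step $t$ involves at most $8^{d_t}$ pairs $(I,b)$, all determined before the collisions of round $r_0+t$. By Lemma A.1, the probability of a failure is at most
$$\sum_{t<r_1-r_0}(8\zeta)^{d_t}\le\sum_{j\ge1}(\varepsilon e^{-4})^j+e^Ne^{-2N}\le\frac\varepsilon2+\frac1N .$$

Suppose there is no failure. By (5.1) and induction, $J_{r_0+t}$ contains a member of $\mathcal I_t$, for every clean history. Since $r_1-r_0\ge\log_2N$, we get $|J_{r_1}|\ge(1-\varepsilon)N$ for all of them. That is, $Z\le\varepsilon$. ∎

### 5.3. Proof of Theorem 1.3

Take $\alpha$ from Lemma A.2, and $k$ as above. For each $l\ge0$, apply that lemma with $V=E_l$ and $\tau_l=16^{-k-1}2^{-l}$, and identify $E_l$ with the resulting subset of $E$. Let $\eta_0$ be the point mass on $E_0$.

Define $M_{l+1}((s,x),\cdot)$ as follows. If $x\notin E_l$, first replace $x$ by a fixed point of $E_l$. Then decode $s$ and apply the ideal rule. The outcome always lies in $E_{l+1}$. For $x,u\in E_l$, the law $T_{l+1}((x,u),\cdot)$ is within $\tau_l$ of the ideal one.

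In a tree of depth $2k+1$, all states above the leaves lie in the sets $E_l$, and fewer than $4^k$ collisions take place between such states. By Lemma 5.1, the law of the root is within $4^k\tau_0$ of a law that does not depend on the leaves. Then (3.1) gives
$$\beta_{l,l+2k+1}\le(2\cdot4^k)(2\cdot4^k\tau_0)=\tfrac14,$$
so the gas is stable.

The names at time $r_0k$ are independent and uniform. From that time on, the particle system can be coupled to agree forever with the ideal one, outside an event of probability at most $N\sum_{l\ge r_0k}\tau_l\le N^{-2}$. Lemma 5.2 now gives the required estimate for large $N$. Finally, the name is uniform under $\eta_n$, so $\eta_n(U)\le N2^{-r_1}\le N^{-2}$ for $U\in\mathcal C$. ∎

**Remark 5.3.** Some dependence on $\omega$ is necessary even on finite spaces. Take $\alpha=1$, $\varepsilon=1/8$, $p=\lceil C\log N\rceil$ and $n=2p$. Let $E$ be the disjoint union of $E_0,\dots,E_n$, use exact collisions, and make the rule constant after time $n$. Then $\beta_\star$ is bounded independently of $N$, and $\omega=|E|$. The recursion $\log|G_{r+1}|\le k(\log|G_r|+r+2)$ gives $\log\omega\le N^{C'}$. Hence $\operatorname{Var}F(\xi_n)/N$ can be as large as a power of $\log\omega$. Theorem 1.2 bounds it by a multiple of $(1+\omega)^2$. We have not determined the optimal order.

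### 5.4. Homogeneous gases

*Proof of Theorem 1.5, part 1.* Take the ideal gas with $\alpha=1$, and let $E=\prod_{l\ge0}E_l$. In a collision of $x$ with $u$, draw coordinate $l+1$ of the new state by the ideal rule applied to $(x_l,u_l)$, independently for each $l$. Coordinate $0$ is the point of $E_0$.

In a tree of depth $2k$ with given leaves, the coordinates of the root are independent. Those of index $l<2k$ do not involve the leaves. By Lemma 5.1, the laws of the others do not depend on the leaves either. So $\Phi^{2k}$ is constant.

Whatever $\eta_0$ is, the coordinates of index $l$ at time $l$, for $l\geq0$, form the ideal particle system. Section 5.2 therefore applies, with cylinder sets in place of the sets $U$. ∎

*Proof of Theorem 1.5, part 2.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $E=\mathbb T^3$. A state $(a,\kappa,w)$ consists of a *name*, a *key* and a *content*. Fix Borel injections with disjoint ranges
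$$\mathrm{plain}:\mathbb T\to\mathbb T,\qquad\mathrm{pair}:E^2\to\mathbb T,\qquad\mathrm{lock}:\mathbb T^4\to\mathbb T.$$
A state *displays* $(a,\kappa)$ if these are its name and key, or if its content has the form $\mathrm{lock}(a,\kappa,\cdot,\cdot)$.

As in symbolic models of encryption [4], we define what can be deduced from a finite set $\mathcal X\subset E$. Let $\langle\mathcal X\rangle$ be the smallest superset of $\mathcal X$ closed under two rules.

- From a state with content $\mathrm{pair}(x,u)$, deduce $x$ and $u$.
- From a state with content $\mathrm{lock}(a,\kappa,a',v)$ and a state displaying $(a',\kappa')$, deduce $(a,\kappa,v-\kappa')$.

Say that $\mathcal X$ *reveals* $\theta$ if some state of $\langle\mathcal X\rangle$ has content $\mathrm{plain}(\theta)$. There are countably many finite deductions, each a Borel map on a Borel domain. So all the sets and maps below are Borel.

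*The rule.* When $x=(a,\kappa,w)$ collides with $u=(a',\kappa',w')$, it draws a new name and a new key, independent and uniform. With probability $1-\varepsilon/4$ the collision is *closed*, and the new content is $\mathrm{lock}(a,\kappa,a',w+\kappa')$. Otherwise it is *open*. The new content is then $\mathrm{plain}(\theta)$ if $\{x,u\}$ reveals exactly one value $\theta$, and $\mathrm{pair}(x,u)$ if not.

*Contraction.* In a tree of depth two, the names and keys entering the last collision are uniform, mutually independent and independent of $w$. If that collision is closed, $(a,\kappa,a',w+\kappa')$ is uniform on $\mathbb T^4$, whatever the leaves. Thus $\beta(T_{0,2})\le\varepsilon/4$, and (3.1) gives $\beta_{0,2}\le\varepsilon$.

*A conserved quantity.* Let $\lambda_\theta$ be the law of $N$ particles with independent uniform names and keys, all with content $\mathrm{plain}(\theta)$. Start the chain from $\lambda_\theta$, and let $\mathcal X_n=\{\xi_n^1,\dots,\xi_n^N\}$.

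Almost surely all names ever drawn are distinct, so each name is displayed only with its true key. Applied to states that have actually occurred, both deduction rules therefore return states that have actually occurred. By induction on time, no plain content other than $\mathrm{plain}(\theta)$ ever appears, and no set of actual states reveals another value.

We claim that $\mathcal X_n$ reveals $\theta$ for all $n$. Assume this at time $n$. If some particle has plain content at time $n+1$, there is nothing to prove. Otherwise, for every $j$, the name and key of $\xi_n^j$ are displayed in $\langle\{\xi_{n+1}^j\}\rangle$, whether the collision of $j$ was open or closed. All the locks in $\mathcal X_{n+1}$ can then be undone. Hence $\mathcal X_n\subset\langle\mathcal X_{n+1}\rangle$, and the claim follows.

So the chain stays in the set $\Omega_\theta$ of configurations that reveal $\theta$ and no other value. These sets are disjoint.

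*Invariant measures.* Call a block of $N$ steps *good* if all its collisions are open and the partner of $i$ is always $i+1$ modulo $N$. Successive blocks are good independently, with a fixed positive probability.

Suppose a good block starts at time $n$. By induction on $l$, either $\{\xi_{n+l}^i\}$ reveals $\theta$, or its closure contains $\xi_n^i,\dots,\xi_n^{i+l}$. For $l=N-1$, it reveals $\theta$ in both cases. At time $n+N$, all contents are therefore $\mathrm{plain}(\theta)$, with fresh names and keys.

The end $\tau$ of the first good block is thus a stopping time with $\mathbb E\tau<\infty$, and $\xi_\tau$ has the same law as $\xi_0$. It follows that
$$\Pi_\theta=\frac1{\mathbb E\tau}\,\mathbb E\sum_{n<\tau}\delta_{\xi_n}$$
is an invariant probability measure. It is carried by $\Omega_\theta$, so the measures $\Pi_\theta$, $\theta\in\mathbb T$, are mutually singular. ∎

## Appendix

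### A.1. An expansion lemma

**Lemma A.1.** *For $\alpha,\varepsilon,\zeta\in(0,1]$ there is an integer $k$ with the following property. Let $1\le d\le N$, and let $\Gamma$ contain each point of $\{1,\dots,N\}$ independently with probability $1-(1-\alpha d/(2N))^k$. Then*
$$\mathbb P\big(|\Gamma|<\min(2d,(1-\varepsilon)N)\big)\le\zeta^d.$$

*Proof.* Put $\lambda=k\alpha/2$, and assume $\lambda\ge1$. A point is missed with probability at most $e^{-\lambda d/N}$.

If $\lambda d\le N$, a point is included with probability at least $\lambda d/(2N)$. Hence
$$\mathbb P(|\Gamma|<2d)\le4^d\,\mathbb E2^{-|\Gamma|}\le(4e^{-\lambda/4})^d.$$

If $\lambda d>N$, the number of sets with fewer than $2d$ points is at most $\lambda^{2d}(1+1/\lambda)^N\le(e\lambda^2)^d$. A given set with fewer than $(1-\varepsilon)N$ points equals $\Gamma$ with probability at most $e^{-\varepsilon\lambda d}$. The probability in the statement is then at most $(e\lambda^2e^{-\varepsilon\lambda})^d$.

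Both bounds are at most $\zeta^d$ once $k$ is large. ∎

### A.2. A coding lemma

When (U) fails, a signal can carry a message of any length with a fixed probability of success. The proof is a disjointification in the style of Rosenthal [11].

**Lemma A.2.** *If (U) fails, there is $\alpha>0$ with the following property. For every finite set $V$ and every $\tau>0$, there are distinct points $(u_v)_{v\in V}$ of $E$ and a Markov kernel $R$ from $S$ to $V\cup\{*\}$ such that*
$$\big\|AR(u_v,\cdot)-\alpha\delta_v-(1-\alpha)\delta_*\big\|\le\tau\qquad\text{for all }v\in V.$$

*Proof.* Choose $\alpha>0$ with $2\alpha<\inf_\nu\Delta(\nu)$. For $j\ge1$, choose recursively $u_j\in E$ and a measurable set $U_j\subset S$ with
$$A(u_j,U_j)>2\alpha+2^j\alpha^{-1}\sum_{l<j}A(u_l,U_j).$$
Then $A(u_l,U_j)\le\alpha2^{-j}$ for $l<j$, and in particular the points $u_j$ are distinct. The sets $S_j=U_j\setminus\bigcup_{l>j}U_l$ are disjoint, and $A(u_j,S_j)\ge\alpha$.

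Pick $|V|$ distinct indices uniformly from $\{1,\dots,Q\}$. Since $\sum_lA(u_j,S_l)\le1$, the sum of $A(u_j,S_l)$ over pairs of distinct chosen indices has mean at most $|V|^2/(Q-1)$. For large $Q$, some choice makes this sum at most $\tau$. Label those indices by $V$.

Let $R$ send $s\in S_v$ to $v$ with probability $\alpha/A(u_v,S_v)$, and return $*$ in all other cases. Starting from $u_v$, the output is $v$ with probability exactly $\alpha$, and another element of $V$ with probability at most $\tau$. ∎
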